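\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\xx}{\mathcal{X}}
\newcommand{\hh}{\mathcal{H}}
\newcommand{\mm}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Gdim}{\operatorname{Gdim}}
\newcommand{\nerm}{n_{\mathrm{ERM}}}

\title{Finite Precision Caps the Logarithm: The VC Dimension of\\ Intersections of Halfspaces on the Boolean Cube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Intersections of $k$ halfspaces in $d$ dimensions have VC dimension $O(dk\log k)$, and this bound is tight for real inputs. On the Boolean cube, a standard domain for learning this class, the known bounds leave a gap between $dk$ and $dk\log k$. We show that neither is the right answer in general. For $2\le k\le 2^{d/2}$ the VC dimension is $\Theta(dk\log\min\{k,d\})$. More generally, for features with $q$ levels and $k\le q^{d/2}$, it is $\Theta(dk\log\min\{k,dq\})$. The weights are arbitrary reals and no margin is assumed. For the upper bound, we assign each point to its most violated constraint and count the assignments through their class sums. For the lower bound, we use coin-weighing matrices to place $\Omega(d)$ independent copies of an integer configuration with polynomially large entries inside the $d$-cube. The same cap appears in three other classical bounds. We determine, up to absolute constants, the worst-case sample complexity of consistent multiclass linear classifiers, the size of $\epsilon$-nets for halfspaces, and the minimax risk of learning a halfspace under bounded noise.
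\end{abstract}

\section{INTRODUCTION}

Intersections of halfspaces are among the most studied concept classes in learning theory. They are the decision regions of multiclass linear classifiers, and they are the functions computed by one layer of threshold units followed by an AND gate. \citet{blumer1989} proved that intersections of $k$ halfspaces in $\rr^d$ have VC dimension $O(dk\log k)$. Whether the logarithm is needed remained open for thirty years, until \citet{csikos2019} proved a matching lower bound for every $d\ge4$.

Much of the algorithmic theory of this class concerns inputs in $\{0,1\}^d$ \citep{klivans2004,klivans2009}, and the lower bound does not transfer to that domain. It is built from $\Omega(d)$ configurations of constant dimension, each with about $k\log k$ points. Writing one such configuration in binary takes at least $\log k$ coordinates, which cancels the gain. To our knowledge, the best bounds on the cube have remained $\Omega(dk)$ and $O(dk\log k)$.

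In this work, we close this gap, for the cube and for every grid $\{0,\ldots,q-1\}^d$ with $d\ge32$, for all $k$ up to the square root of the size of the domain. The logarithm is present, but it stops growing once $k$ is polynomial in $dq$. Our contributions are the following.

\smallskip
\noindent\textbf{Intersections of halfspaces.} The VC dimension is $\Theta(dk\log\min\{k,dq\})$. On the cube, this raises the lower bound by a factor $\log\min\{k,d\}$. It lowers the upper bound whenever $k$ is superpolynomial in $d$, by a factor as large as $d/\log d$.

\noindent\textbf{Consistent learners.} The sample size at which every consistent $k$-class linear classifier has error at most $\epsilon$, with probability $1-\delta$, is $\Theta\big((dk\log\min\{k/\epsilon,dq\}+\log(1/\delta))/\epsilon\big)$. Optimal $\epsilon$-nets for halfspaces obey a similar formula.

\noindent\textbf{Bounded noise.} The minimax excess risk of learning one halfspace from $n$ examples with noise margin $h$ is $\Theta\big(\frac{d}{nh}\log\min\{2nh^2/d,\,dq\}\big)$, for $\sqrt{(d+1)/n}\le h\le1/2$.

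\section{RELATED WORKS}

\noindent\textbf{Unions and Intersections.}
\citet{eisenstat2007} showed that the factor $\log k$ is necessary for abstract concept classes. The geometric lower bound of \citet{csikos2019} builds on the $\epsilon$-net lower bounds of \citet{pach2013} and \citet{kupavskii2016}. Our basic configuration is a version of the Pach--Tardos family of dyadic rectangles, with ellipses in place of rectangles so that the coordinates stay polynomial in $k$.

\noindent\textbf{Threshold Functions on Discrete Domains.}
\citet{chow1961} proved that a threshold function is determined by the number and the sum of its positive points. Separable partitions into several classes are studied through their class sums by \citet{barnes1992}. The quantity $d\log(dq)$ also arises in \citet{kane2017}, who count signed sums of grid points to analyze comparison queries. Our embedding uses the coin-weighing matrices of \citet{lindstrom1965} and \citet{cantor1966}, in the Fourier form of \citet{bshouty2009}. \citet{alon1997} relate such matrices to threshold gates with large weights. For networks with Boolean inputs, \citet{maass1994} proved superlinear VC bounds at depth at least three, and \citet{baldi2019} estimated the number of computable functions. Neither result gives a superlinear VC bound for intersections.

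\noindent\textbf{Statistical Learning Theory.}
Consistent learners can lose a factor $\log(1/\epsilon)$ against the optimal rate \citep{auer2007}. In multiclass problems they can lose a factor logarithmic in the number of labels \citep{daniely2014}. For $k$-class linear classifiers, \citet{daniely2012} place the graph dimension between $\Omega(dk)$ and $O(dk\log(dk))$. Under bounded noise, \citet{massart2006} show that a logarithm is necessary for sufficiently rich classes. \citet{bshouty2009doubling}, \citet{hanneke2016refined} and \citet{zhivotovskiy2018} refine such bounds through the doubling dimension, the star number and local entropy. Our results add two things to this work. (i) We bound the local entropy of halfspaces on a grid uniformly over all distributions. The star number does not give this bound, since it is $2^d$ on the cube. (ii) We construct matching hard instances inside the grid, including the case $q=2$.

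\section{BACKGROUND}

This section fixes notation and states the tools used for the upper and lower bounds. Their proofs are in Appendix~\ref{app:background}.

\smallskip
\noindent\textbf{Notation.}
We write $\log$ for the binary logarithm and $\ln$ for the natural one. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. The input space is $\xx_{d,q}=\{0,\ldots,q-1\}^d$, and
\[
\bar x:=(1,x),\qquad \Lambda:=d\log(dq).
\]
A halfspace is a set $\{x\in\xx_{d,q}:\langle w,\bar x\rangle>0\}$ with $w\in\rr^{d+1}$, which we identify with its indicator. The class $\hh$ of halfspaces contains the empty set and, as the domain is finite, is closed under complements. Unions of $k$ halfspaces and intersections of $k$ halfspaces therefore have the same VC dimension, denoted by $V(d,q,k)$. We work with unions.

The class $\mm_k$ consists of the classifiers $x\mapsto\arg\max_{c\in[k]}\langle w_c,\bar x\rangle$, with ties resolved in favor of the smallest index. We identify $\mm_2$ with $\hh$. The \emph{pattern} of $f$ on $x_1,\ldots,x_n$ is $(f(x_i))_{i\le n}$. The graph dimension $\Gdim(\mm_k)$ is the largest $n$ for which there are $x_1,\ldots,x_n$ and $y\in[k]^n$ such that every subset of $[n]$ has the form $\{i:f(x_i)\ne y_i\}$ with $f\in\mm_k$. Setting $w_1=0$ shows that every union of $k$ halfspaces equals $\{f\neq1\}$ for some $f\in\mm_{k+1}$. Hence
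\begin{equation}\label{eq:VG}
V(d,q,k)\le\Gdim(\mm_{k+1}).
\end{equation}

\begin{assumption}[Domain]\label{ass:domain}
The integers $d$ and $q$ satisfy $d\ge32$ and $q\ge2$.
\end{assumption}

A pattern of $\mm_k$ is determined by the signs of $n\binom k2$ linear forms in $D=k(d+1)$ variables. For $n\ge D$, the number of patterns is consequently at most
\begin{equation}\label{eq:classical}
2\big(enk^2/D\big)^{D};
\end{equation}
see \citet[Lemma~17]{bartlett2019} and its application to linear selectors in \citet{ghosh2026}. On a grid there is a second bound. It depends only on the distance to a reference labeling, and it has $k$ in the denominator.

\begin{lemma}[Local pattern count]\label{lem:count}
Under Assumption~\ref{ass:domain}, let $k\ge2$, let $x_1,\ldots,x_n\in\xx_{d,q}$ with repetitions allowed, and let $y\in[k]^n$. For every real $m\ge k/2$, at most
\[
\big(17mq/k\big)^{k(d+1)}
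\]
patterns of $\mm_k$ differ from $y$ in at most $m$ positions. If $m\ge8k\Lambda$, this quantity is at most $2^{m/2}$.
\end{lemma}

\begin{lemma}[Local entropy]\label{lem:entropy}
Under Assumption~\ref{ass:domain}, let $P$ be a distribution on $\xx_{d,q}$, let $f_0\in\hh$, and let $0<\tau\le\rho$. Suppose $f_1,\ldots,f_M\in\hh$ satisfy $P(f_j\ne f_0)\le\rho$ for all $j$, and $P(f_j\ne f_l)\ge\tau$ for all $1\le j<l\le M$. Then
\[
M\le\big(680(d+1)q\rho/\tau\big)^{4(d+1)}.
\]
\end{lemma}

The next lemma drives all the lower bounds. On the cube it handles integers with $\Theta(\log d)$ bits, while spending only a constant number of Boolean coordinates on each copy.

\begin{lemma}[Independent copies]\label{lem:copies}
Let $d\ge5$ and $q\ge2$. Let $\mathcal P$ be a nonempty set of nonzero vectors in $\zz^5$ whose entries have absolute value at most $(dq)^{1/3}/6$. There are an integer $J\in[d/20,d]$ and a map $\varphi:[J]\times\mathcal P\to\xx_{d,q}$ with the following property. Whenever $w_1,\ldots,w_J\in\rr^5$ satisfy $\langle w_j,p\rangle\ne0$ for all $j$ and all $p\in\mathcal P$, there is an affine function $F$ on $\rr^d$ such that
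\[
\operatorname{sgn}F(\varphi(j,p))=\operatorname{sgn}\langle w_j,p\rangle\qquad\text{for all }(j,p)\in[J]\times\mathcal P .
\]
\end{lemma}

\section{SAMPLE COMPLEXITY RATES}

Section~\ref{sec:vc} determines the VC dimension of intersections of halfspaces. Section~\ref{sec:erm} treats consistent learners and $\epsilon$-nets, and Section~\ref{sec:noise} gives the minimax rate under bounded noise.

\subsection{Intersections of Halfspaces}\label{sec:vc}

The upper bound is a direct application of Lemma~\ref{lem:count}. For the lower bound, we construct $r2^{r-1}$ integer vectors with entries $2^{O(r)}$ that are shattered by unions of $2^r$ halfspaces. Lemma~\ref{lem:copies} provides $\Omega(d)$ copies of them for $r$ up to a constant times $\log(dq)$. Further halfspaces are then assigned to disjoint groups of points. The proof is in Appendix~\ref{app:vc}.

\begin{theorem}\label{thm:vc}
Under Assumption~\ref{ass:domain}, for every $2\le k\le q^{d/2}$,
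\begin{equation}\label{eq:vc}
V(d,q,k)\;\asymp\;\Gdim(\mm_{k+1})\;\asymp\;dk\log\min\{k,dq\}.
\end{equation}
Moreover, $V(d,q,k)\le8(k+1)\,d\log(dq)$ for every $k\ge1$.
\end{theorem}

\noindent\textbf{Remark (PAC learning).}
A class of VC dimension $V$ has sample complexity of order $(V+\log(1/\delta))/\epsilon$ in the realizable case \citep{hanneke2016optimal} and $(V+\log(1/\delta))/\epsilon^2$ in the agnostic case \citep{anthony1999}. Theorem~\ref{thm:vc} thus determines both quantities for intersections of halfspaces on the cube.

\noindent\textbf{Remark (The range of $k$).}
Some restriction on $k$ is needed, because $V(d,q,k)\le q^d$. For any fixed $\gamma\in(0,1)$, replacing $d_1=\lfloor d/4\rfloor$ by $\lfloor\gamma d/2\rfloor$ in Appendix~\ref{app:rates} gives \eqref{eq:vc} for all $2\le k\le q^{(1-\gamma)d}$. The constant in the lower bound and the smallest admissible $d$ then depend on $\gamma$.

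\subsection{Consistent Linear Classifiers}\label{sec:erm}

Let $\nerm(k,\epsilon,\delta)$ be the least $n$ with the following property. For every distribution $P$ on $\xx_{d,q}$ and every target $f^*\in\mm_k$, with probability at least $1-\delta$ over $n$ independent examples, every $f\in\mm_k$ that agrees with $f^*$ on the sample satisfies $P(f\ne f^*)\le\epsilon$.

\begin{theorem}\label{thm:erm}
Under Assumption~\ref{ass:domain}, for $2\le k\le q^{d/2}$, $0<\epsilon\le1/16$ and $0<\delta\le1/4$,
\[
\nerm(k,\epsilon,\delta)\asymp\frac{dk\log\min\{k/\epsilon,\,dq\}+\log(1/\delta)}{\epsilon}.
\]
\end{theorem}

\noindent\textbf{Remark (Boolean halfspaces).}
For $k=q=2$ and constant $\delta$, the VC bound and the cardinality bound together give $O(d\min\{\log(1/\epsilon),d\}/\epsilon)$. Theorem~\ref{thm:erm} replaces $d$ inside the minimum by $\log d$. The support vector machine needs only $O(d/\epsilon)$ examples \citep{bousquet2020}. Choosing an arbitrary consistent halfspace therefore costs a factor of order $\log\min\{1/\epsilon,d\}$ in the worst case.

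\smallskip
An \emph{$\epsilon$-net} for $P$ is a subset of its support that meets every halfspace of mass greater than $\epsilon$.

\begin{corollary}\label{cor:net}
Under Assumption~\ref{ass:domain}, for $q^{-d/2}\le\epsilon\le1/16$, the maximum over distributions on $\xx_{d,q}$ of the size of a smallest $\epsilon$-net is of order $(d/\epsilon)\log\min\{1/\epsilon,dq\}$.
\end{corollary}

Both statements are proved in Appendix~\ref{app:erm}.

\subsection{Minimax Rates Under Bounded Noise}\label{sec:noise}

With label noise, no choice of learner avoids the capped logarithm.

\begin{assumption}[Noise model]\label{ass:noise}
The pairs $(X_i,Y_i)_{i\le n}$ are independent draws from a distribution on $\xx_{d,q}\times\{0,1\}$. There is $f^*\in\hh$ with $\Pr(Y=f^*(X)\mid X)\ge(1+h)/2$ almost surely.
\end{assumption}

Write $\mathcal E(f)=\Pr(f(X)\ne Y)-\Pr(f^*(X)\ne Y)$ for the excess risk.

\begin{theorem}\label{thm:noise}
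Under Assumption~\ref{ass:domain}, for $\sqrt{(d+1)/n}\le h\le1/2$,
\[
\inf_{\hat f}\,\sup\,\ee\,\mathcal E(\hat f)\asymp\frac{d}{nh}\log\min\Big\{\frac{2nh^2}{d},\,dq\Big\}.
\]
The infimum is over all estimators, proper or not, and the supremum is over distributions satisfying Assumption~\ref{ass:noise}. Every empirical risk minimizer over $\hh$ attains the upper bound.
\end{theorem}

\noindent\textbf{Remark (Interpretation).}
On the cube, the bound of \citet{massart2006} is sharp while $nh^2$ is at most polynomial in $d$. For larger samples the rate is $d\log d/(nh)$, whereas the bound through the cardinality of $\hh$ is $d^2/(nh)$. The proof is in Appendix~\ref{app:noise}.

\section{CONCLUSION}

We determined the VC dimension of intersections of halfspaces on the Boolean cube and on integer grids. The factor $\log k$ from the real case becomes $\log\min\{k,dq\}$, and the same cap governs consistent learning, $\epsilon$-nets and learning under bounded noise. The upper bounds hold because a linear classification of grid points is determined by a short integer vector. The lower bounds hold because the cube contains linearly many independent copies of any five-dimensional configuration with suitably bounded integer entries.

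We have not identified the leading constants. Our bounds also leave open the order of $V(d,q,k)$ when $k=q^{d-o(d)}$, where the number of halfspaces approaches the size of the domain.

\begin{thebibliography}{99}\small
\bibitem[Alon and Vu(1997)]{alon1997} N.~Alon and V.~H. Vu. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. \emph{J. Combin. Theory Ser. A}, 79, 1997.
\bibitem[Anthony and Bartlett(1999)]{anthony1999} M.~Anthony and P.~L. Bartlett. \emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press, 1999.
\bibitem[Auer and Ortner(2007)]{auer2007} P.~Auer and R.~Ortner. A new PAC bound for intersection-closed concept classes. \emph{Machine Learning}, 66, 2007.
\bibitem[Baldi and Vershynin(2019)]{baldi2019} P.~Baldi and R.~Vershynin. The capacity of feedforward neural networks. \emph{Neural Networks}, 116, 2019.
\bibitem[Barnes et~al.(1992)]{barnes1992} E.~R. Barnes, A.~J. Hoffman, and U.~G. Rothblum. Optimal partitions having disjoint convex and conic hulls. \emph{Math. Programming}, 54, 1992.
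\bibitem[Bartlett et~al.(2019)]{bartlett2019} P.~L. Bartlett, N.~Harvey, C.~Liaw, and A.~Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{JMLR}, 20, 2019.
\bibitem[Blumer et~al.(1989)]{blumer1989} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM}, 36, 1989.
\bibitem[Bousquet et~al.(2020)]{bousquet2020} O.~Bousquet, S.~Hanneke, S.~Moran, and N.~Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. In \emph{COLT}, 2020.
\bibitem[Bshouty(2009)]{bshouty2009} N.~H. Bshouty. Optimal algorithms for the coin weighing problem with a spring scale. In \emph{COLT}, 2009.
\bibitem[Bshouty et~al.(2009)]{bshouty2009doubling} N.~H. Bshouty, Y.~Li, and P.~M. Long. Using the doubling dimension to analyze the generalization of learning algorithms. \emph{J. Comput. Syst. Sci.}, 75, 2009.
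\bibitem[Cantor and Mills(1966)]{cantor1966} D.~G. Cantor and W.~H. Mills. Determination of a subset from certain combinatorial properties. \emph{Canad. J. Math.}, 18, 1966.
\bibitem[Chow(1961)]{chow1961} C.~K. Chow. On the characterization of threshold functions. In \emph{Symposium on Switching Circuit Theory and Logical Design}, 1961.
\bibitem[Csik\'os et~al.(2019)]{csikos2019} M.~Csik\'os, N.~H. Mustafa, and A.~Kupavskii. Tight lower bounds on the VC-dimension of geometric set systems. \emph{JMLR}, 20, 2019.
\bibitem[Daniely et~al.(2012)]{daniely2012} A.~Daniely, S.~Sabato, and S.~Shalev-Shwartz. Multiclass learning approaches: A theoretical comparison with implications. In \emph{NIPS}, 2012.
\bibitem[Daniely and Shalev-Shwartz(2014)]{daniely2014} A.~Daniely and S.~Shalev-Shwartz. Optimal learners for multiclass problems. In \emph{COLT}, 2014.
\bibitem[Dudley(1978)]{dudley1978} R.~M. Dudley. Central limit theorems for empirical measures. \emph{Ann. Probab.}, 6, 1978.
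\bibitem[Eisenstat and Angluin(2007)]{eisenstat2007} D.~Eisenstat and D.~Angluin. The VC dimension of $k$-fold union. \emph{Inform. Process. Lett.}, 101, 2007.
\bibitem[Ghosh et~al.(2026)]{ghosh2026} S.~Ghosh, H.~Nguyen, and A.~Rinaldo. Sparsity saves compute, not samples: Oracle inequalities for dense and sparse mixture of experts. arXiv:2610.15039, 2026.
\bibitem[Hanneke(2016a)]{hanneke2016optimal} S.~Hanneke. The optimal sample complexity of PAC learning. \emph{JMLR}, 17, 2016.
\bibitem[Hanneke(2016b)]{hanneke2016refined} S.~Hanneke. Refined error bounds for several learning algorithms. \emph{JMLR}, 17, 2016.
\bibitem[Kane et~al.(2017)]{kane2017} D.~M. Kane, S.~Lovett, S.~Moran, and J.~Zhang. Active classification with comparison queries. In \emph{FOCS}, 2017.
\bibitem[Klivans et~al.(2004)]{klivans2004} A.~R. Klivans, R.~O'Donnell, and R.~A. Servedio. Learning intersections and thresholds of halfspaces. \emph{J. Comput. Syst. Sci.}, 68, 2004.
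\bibitem[Klivans and Sherstov(2009)]{klivans2009} A.~R. Klivans and A.~A. Sherstov. Cryptographic hardness for learning intersections of halfspaces. \emph{J. Comput. Syst. Sci.}, 75, 2009.
\bibitem[Kupavskii et~al.(2016)]{kupavskii2016} A.~Kupavskii, N.~H. Mustafa, and J.~Pach. New lower bounds for $\epsilon$-nets. In \emph{SoCG}, 2016.
\bibitem[Liang et~al.(2015)]{liang2015} T.~Liang, A.~Rakhlin, and K.~Sridharan. Learning with square loss: Localization through offset Rademacher complexity. In \emph{COLT}, 2015.
\bibitem[Lindstr\"om(1965)]{lindstrom1965} B.~Lindstr\"om. On a combinatorial problem in number theory. \emph{Canad. Math. Bull.}, 8, 1965.
\bibitem[Maass(1994)]{maass1994} W.~Maass. Neural nets with superlinear VC-dimension. \emph{Neural Computation}, 6, 1994.
\bibitem[Massart and N\'ed\'elec(2006)]{massart2006} P.~Massart and \'E.~N\'ed\'elec. Risk bounds for statistical learning. \emph{Ann. Statist.}, 34, 2006.
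\bibitem[Pach and Tardos(2013)]{pach2013} J.~Pach and G.~Tardos. Tight lower bounds for the size of epsilon-nets. \emph{J. Amer. Math. Soc.}, 26, 2013.
\bibitem[Vershynin(2018)]{vershynin2018} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[Zhivotovskiy and Hanneke(2018)]{zhivotovskiy2018} N.~Zhivotovskiy and S.~Hanneke. Localization of VC classes: Beyond local Rademacher complexities. \emph{Theoret. Comput. Sci.}, 742, 2018.
\end{thebibliography}

\clearpage
\appendix
\begin{center}\Large\bf Supplementary Materials\end{center}

\section{Supplementary to \emph{Background}}\label{app:background}

\subsection{Proof of Lemma~\ref{lem:count}}

\begin{proof}
\textbf{Step 1: Class sums determine the pattern.}
This is the argument of \citet{chow1961}, applied to $k$ classes. Let $D=k(d+1)$. For a pattern $u$, define $s(u)=(s_c(u))_{c\in[k]}\in\zz^D$ by
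\[
s_c(u)=\sum_{i=1}^n\big(\one\{u_i=c\}-\one\{y_i=c\}\big)\bar x_i .
\]
Let $w_1,\ldots,w_k$ realize $u$. After subtracting $c\eta$ from the bias of class $c$, for a small $\eta>0$, the class $u_i$ is the unique maximizer at $x_i$ for every $i$. If $s(u)=s(u')$, then
\[
0=\sum_{c=1}^k\langle w_c,s_c(u)-s_c(u')\rangle=\sum_{i=1}^n\langle w_{u_i}-w_{u_i'},\bar x_i\rangle .
\]
The $i$-th term is zero if $u_i=u_i'$ and positive otherwise. Hence $u=u'$.

\textbf{Step 2: Counting the sums.}
An index with $u_i\ne y_i$ contributes to two classes, and $\|\bar x_i\|_1\le(d+1)q$. The patterns being counted therefore satisfy $\|s(u)\|_1\le R:=2m(d+1)q$. The number of such vectors in $\zz^D$ is at most
\[
2^D\binom{\lfloor R\rfloor+D}{D}\le\Big(2e\Big(1+\frac{2mq}{k}\Big)\Big)^D\le\Big(\frac{17mq}{k}\Big)^D,
\]
where we used $mq/k\ge1$ and $6e<17$.

\textbf{Step 3: Large $m$.}
With $t=m/k$, we must show that $(d+1)\log(17tq)\le t/2$ for $t\ge8\Lambda$. The ratio $\log(17tq)/t$ decreases in this range, so it suffices to take $t=8\Lambda$. Since $dq\ge64$, we have $17tq=136\,dq\log(dq)\le(dq)^3$. Finally, $3(d+1)\log(dq)\le4\Lambda$.
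\end{proof}

\subsection{Proof of Lemma~\ref{lem:entropy}}

\begin{proof}
We use the sampling argument of \citet{dudley1978}. Assume $M\ge2$, so that $\tau\le1$. Draw $n=\lceil3\ln M/\tau\rceil\le5\ln M/\tau$ independent points from $P$. The probability that two of $f_1,\ldots,f_M$ have the same pattern is at most $\binom M2e^{-\tau n}\le1/4$.

Call $f_j$ heavy if it disagrees with $f_0$ at more than $4\rho n$ sample points. By Markov's inequality, each $f_j$ is heavy with probability at most $1/4$. A second application shows that more than $M/2$ of them are heavy with probability at most $1/2$. Thus some sample has at least $M/2$ distinct patterns within distance $4\rho n\ge1$ of the pattern of $f_0$. Lemma~\ref{lem:count} with $k=2$ gives
\[
M/2\le(34\rho nq)^{2(d+1)}\le\big(170\,q(\rho/\tau)\ln M\big)^{2(d+1)}.
\]
For $z=M^{1/(2d+2)}$, this implies $z\le680(d+1)q(\rho/\tau)\ln z$. The claim follows from $\ln z\le\sqrt z$.
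\end{proof}

\subsection{Proof of Lemma~\ref{lem:copies}}

\begin{proof}
Let $B=(dq)^{1/3}/6$. Since $\mathcal P$ contains a nonzero integer vector, $B\ge1$.

\textbf{Step 1: Large alphabets.}
Suppose $q\ge4B$. Then $o:=\lfloor(q-1)/2\rfloor\ge q/4\ge B$. Take $J=\lfloor d/5\rfloor$ disjoint blocks of five coordinates. Let $\varphi(j,p)$ be the vector $(o,\ldots,o)$ with $p$ added to block $j$; it lies in $\xx_{d,q}$. Let $w\in\rr^d$ equal $w_j$ on block $j$ for each $j$, and zero elsewhere. Then $F(x)=\langle w,x-(o,\ldots,o)\rangle$ satisfies $F(\varphi(j,p))=\langle w_j,p\rangle$.

From now on suppose $q<4B$. Then $B^3=dq/216<dB/54$, so $B<\sqrt{d/54}$. We will use only the coordinate values $0$ and $1$.

\textbf{Step 2: Storing an integer in a Fourier coefficient.}
Let $\ell=\lfloor\log(d/5)\rfloor$, so that $d/10<2^\ell\le d/5$, and let
\[
\mathcal T=\{T\subseteq[\ell]:|T|\ge\ell/2\},\qquad J=|\mathcal T|\ge2^{\ell-1}>d/20 .
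\]
We index the copies by $\mathcal T$. Since $2^{\ell/2-1}>\sqrt{d/40}>B\ge1$, each $T\in\mathcal T$ is nonempty and has more than $B$ subsets of each parity. For an integer $t$ with $|t|\le B$, choose a family $\mathcal F_{T,t}$ of $|t|$ subsets of $T$, all of even size if $t>0$ and all of odd size if $t<0$. Define two vectors with coordinates indexed by $S\subseteq[\ell]$:
\[
g_{T,t}(S)=\one\{S\cap T\in\mathcal F_{T,t}\},\qquad \chi_U(S)=(-1)^{|S\cap U|}.
\]
They satisfy
\begin{equation}\label{eq:triangular}
\langle\chi_T,g_{T,t}\rangle=2^{\ell-|T|}\,t,\qquad\langle\chi_U,g_{T,t}\rangle=0\quad\text{if }U\not\subseteq T .
\end{equation}
The first identity holds because each subset of $T$ equals $S\cap T$ for exactly $2^{\ell-|T|}$ sets $S$. For the second, take $i\in U\setminus T$. The involution $S\mapsto S\triangle\{i\}$ preserves $g_{T,t}$ and changes the sign of $\chi_U$.

\textbf{Step 3: Separating the copies by scale.}
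Let $\varphi(T,p)=(g_{T,p_1},\ldots,g_{T,p_5})\in\{0,1\}^{5\cdot2^\ell}$, padded with zeros to length $d$. Write $x^{(1)},\ldots,x^{(5)}$ for the five blocks of $x$, and set
\[
F(x)=\sum_{U\in\mathcal T}\lambda^{|U|}\sum_{a=1}^5w_{U,a}\,\langle\chi_U,x^{(a)}\rangle .
\]
By \eqref{eq:triangular}, only sets $U\subseteq T$ contribute at $x=\varphi(T,p)$. Thus $F(\varphi(T,p))$ is a polynomial in $\lambda$ with leading term
\[
2^{\ell-|T|}\langle w_T,p\rangle\,\lambda^{|T|}.
\]
There are finitely many pairs $(T,p)$, so one sufficiently large $\lambda$ gives all the required signs.
\end{proof}

\section{Supplementary to \emph{Sample Complexity Rates}}\label{app:rates}

Assumption~\ref{ass:domain} holds throughout this appendix. We put $d_1=\lfloor d/4\rfloor$, so that $d_1\ge\max\{8,d/5\}$.

\subsection{Hard Instances}

\begin{lemma}[A shattered configuration with small entries]\label{lem:butterfly}
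For every integer $r\ge1$ there is a set $\mathcal P_r\subset\zz^5$ of $r2^{r-1}$ vectors, with entries of absolute value at most $2^{8r}$, that has the following property. For every $S\subseteq\mathcal P_r$ there are vectors $w_b\in\rr^5$, $b\in\{0,1\}^r$, none orthogonal to a member of $\mathcal P_r$, such that
\[
S=\bigcup_{b}\{p\in\mathcal P_r:\langle w_b,p\rangle>0\}.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: The set system.}
This step is a form of the construction of \citet{pach2013} and \citet{csikos2019}. A \emph{switch} is a triple $s=(i,u,v)$ with $i\in[r]$, $u\in\{0,1\}^{i-1}$ and $v\in\{0,1\}^{r-i}$. There are $r2^{r-1}$ switches. A pair $a,b\in\{0,1\}^r$ \emph{hits} $s$ if $a_{\le i}=(u,1)$ and $b_{\ge i}=(0,v)$.

Fix a set $S$ of switches. For each $b$, define $a=a(b)$ recursively by
\[
a_i=b_i\oplus\one\{(i,a_{<i},b_{>i})\in S\},\qquad i=1,\ldots,r.
\]
The passage from $(a_{<i},b_{\ge i})$ to $(a_{\le i},b_{>i})$ adds to bit $i$ a function of the other bits, so it is a bijection of $\{0,1\}^r$. Hence, for each switch $s=(i,u,v)$, exactly one $b$ satisfies $(a_{<i},b_{\ge i})=(u,0,v)$. No other $b$ can produce a pair that hits $s$. This one does so exactly when $a_i=1$, that is, when $s\in S$. The $2^r$ pairs $(a(b),b)$ therefore hit exactly the switches in $S$.

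\textbf{Step 2: Realization by ellipses.}
Let $X(a)=\sum_ja_j4^{r-j}$ and $Y(b)=\sum_jb_j4^{j-1}$. For $s=(i,u,v)$, put $X_s=X(u,1,0^{r-i})$ and $Y_s=Y(0^i,v)$, and let
\[
\xi=\frac{X(a)-X_s}{4^{r-i}},\qquad\zeta=\frac{Y(b)-Y_s}{4^{i-1}}.
\]
If $a_{\le i}=(u,1)$, then $|\xi|<\sum_{j\ge1}4^{-j}=1/3$. Otherwise the most significant differing digit gives $|\xi|>2/3$. Likewise, $|\zeta|<1/3$ if $b_{\ge i}=(0,v)$, and $|\zeta|>2/3$ otherwise. Thus $1-3\xi^2-3\zeta^2$ is positive if $(a,b)$ hits $s$ and negative if it does not.

\textbf{Step 3: Linearization.}
With $A=3\cdot16^{i-1}$ and $A'=3\cdot16^{r-i}$, define
\[
p_s=\big(16^{r-1}-AX_s^2-A'Y_s^2,\;2AX_s,\;2A'Y_s,\;-A,\;-A'\big)\in\zz^5 .
\]
For $w=(1,X(a),Y(b),X(a)^2,Y(b)^2)$ we have $\langle w,p_s\rangle=16^{r-1}(1-3\xi^2-3\zeta^2)$. Since $A,A'\le3\cdot16^{r-1}$ and $0\le X_s,Y_s<4^r$, all entries of $p_s$ are at most $16^{2r}$ in absolute value. Take $w_b$ to be the vector $w$ of the pair $(a(b),b)$. The vectors $p_s$ are distinct, because every set of switches can be selected.
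\end{proof}

\begin{lemma}[Addresses]\label{lem:address}
There is a set $\mathcal A\subseteq\xx_{d-d_1,q}$ with $|\mathcal A|\ge q^{d/2}$ and the following property. For every $a\in\mathcal A$ and every halfspace $H$ of $\xx_{d_1,q}$, some halfspace of $\xx_{d,q}$ meets $\xx_{d_1,q}\times\mathcal A$ exactly in $H\times\{a\}$.
\end{lemma}

\begin{proof}
The squared Euclidean norm takes at most $dq^2$ values on $\xx_{d-d_1,q}$. One of its level sets $\mathcal A$ has size at least $q^{3d/4-2}/d$. This is at least $q^{d/2}$, because $2^{d/4-2}\ge d$ for $d\ge32$. For $a,z\in\mathcal A$ we have $\langle a,z\rangle-\|a\|^2=-\|a-z\|^2/2$. If $H=\{F>0\}$, use the affine function $(x,z)\mapsto F(x)+\lambda(\langle a,z\rangle-\|a\|^2)$ with $\lambda$ large.
\end{proof}

\begin{lemma}[Independent choices]\label{lem:choices}
Let $K_*=\max\{4,(d_1q)^{1/6}/4\}$, and let $\kappa,K$ be integers with $1\le\kappa\le q^{d/2}$ and $4\le K\le K_*$. There are an integer $J\in[\kappa d/100,\kappa d]$ and distinct points $z_0$ and $z_{j,t}$, $(j,t)\in[J]\times[K]$, of $\xx_{d,q}$ with the following property. For every $\theta\in\{0,1,\ldots,K\}^J$, some union of $\kappa$ halfspaces omits $z_0$ and contains $z_{j,t}$ exactly when $t=\theta_j$.
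\end{lemma}

\begin{proof}
We first treat one halfspace in $\xx_{d_1,q}$, using $J_1\in[d_1/20,d_1]$ blocks. If $K=4$, take $J_1=\lfloor d_1/4\rfloor$, let the $z_{j,t}$ be distinct standard basis vectors, and let $z_0=0$.

If $K>4$, apply Lemma~\ref{lem:copies} in dimension $d_1$ to the vectors $p_t=(1,t,t^2,0,0)$, $t\in[K+1]$. This is allowed because $(K+1)^2\le\frac{25}{256}(d_1q)^{1/3}\le(d_1q)^{1/3}/6$. Put $z_{j,t}=\varphi(j,p_t)$ and $z_0=\varphi(1,p_{K+1})$. Choose $w_j$ so that $\langle w_j,p_t\rangle=\frac12-(t-\theta_j)^2$. The resulting halfspace has the required trace. Each $z_{j,t}$ can be selected alone, so all the points are distinct.

Now repeat these blocks at $\kappa$ addresses from Lemma~\ref{lem:address}, with one halfspace per address, and keep one copy of $z_0$. This gives $J=\kappa J_1$ blocks.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:vc}}\label{app:vc}

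\begin{proof}
By \eqref{eq:VG}, it suffices to bound $\Gdim(\mm_{k+1})$ from above and $V(d,q,k)$ from below.

\textbf{Step 1: Upper bound.}
Let $n=\Gdim(\mm_{k+1})$, so that $\mm_{k+1}$ has at least $2^n$ patterns on some $n$ points. If $n\ge8(k+1)\Lambda$, then Lemma~\ref{lem:count} with $m=n$ allows at most $2^{n/2}$ patterns, a contradiction. Hence $n<8(k+1)\Lambda$ for every $k\ge1$.

Next let $D=(k+1)(d+1)$. Either $n<D$, or \eqref{eq:classical} gives $2^n\le2(en(k+1)^2/D)^D$. In both cases $n\lesssim dk\log k$ for $k\ge2$.

\textbf{Step 2: Replication.}
Suppose $Z\subseteq\xx_{d_1,q}$ is shattered by unions of $k_0\le k$ halfspaces. Take a set $\mathcal A'$ of $\lfloor k/k_0\rfloor$ addresses from Lemma~\ref{lem:address}. Using $k_0$ halfspaces at each address shatters $Z\times\mathcal A'$. Therefore
\begin{equation}\label{eq:replicate}
V(d,q,k)\ge\lfloor k/k_0\rfloor\,|Z|.
\end{equation}
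The standard basis, with $k_0=1$, gives $V(d,q,k)\ge dk/5$.

\textbf{Step 3: The logarithmic factor.}
Let $L=\log\min\{k,dq\}$, let $B_1=(d_1q)^{1/3}/6$, and set
\[
r=\big\lfloor\min\{\log k,\ \tfrac18\log B_1\}\big\rfloor .
\]
Since $\log B_1\ge\frac13\log(dq)-4$, we have $r\ge L/24-2$. If $L\le96$, the bound $dk/5$ finishes the proof. Otherwise $r\ge L/48>1$.

As $2^{8r}\le B_1$, Lemma~\ref{lem:copies} applies to $\mathcal P_r$ in dimension $d_1$, and gives $J\ge d/100$ copies. Fix any subset of $[J]\times\mathcal P_r$. For each $j$, Lemma~\ref{lem:butterfly} provides vectors $w_{j,b}$ that select its part in copy $j$. For each $b$, Lemma~\ref{lem:copies} combines $w_{1,b},\ldots,w_{J,b}$ into one halfspace. The union of these $2^r$ halfspaces selects exactly the given subset.

It follows that $\varphi$ is injective and that its image is shattered by unions of $2^r\le k$ halfspaces. By \eqref{eq:replicate},
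\[
V(d,q,k)\ge\frac{k}{2^{r+1}}\cdot Jr2^{r-1}\ge\frac{dkr}{400}\gtrsim dkL.\qedhere
\]
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:erm} and Corollary~\ref{cor:net}}\label{app:erm}

\begin{proof}[Proof of Theorem~\ref{thm:erm}]
\textbf{Step 1: Upper bound.}
Let $\pi_n$ be the probability that some consistent $f\in\mm_k$ has error greater than $\epsilon$, and suppose $n\ge8/\epsilon$. By Chebyshev's inequality, such an $f$ makes at least $\epsilon n/2$ errors on a second independent sample of size $n$ with probability at least $1/2$. Hence $\pi_n$ is at most twice the probability that some $f$ makes no error on the first sample and at least $\epsilon n/2$ errors on the second.

Condition on the $2n$ points, and exchange the $i$-th points of the two samples independently with probability $1/2$. A pattern with exactly $m$ errors has all of them in the second sample with probability at most $2^{-m}$. If $\epsilon n/2\ge8k\Lambda$, then Lemma~\ref{lem:count}, with $y$ the pattern of $f^*$, yields
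\[
\pi_n\le2\sum_{m\ge\epsilon n/2}2^{m/2}\,2^{-m}\le7\cdot2^{-\epsilon n/4}.
\]
So $n\ge(16k\Lambda+4\log(7/\delta))/\epsilon$ suffices.

Using \eqref{eq:classical} instead, with $D=k(d+1)$, gives $\pi_n\le4(2enk^2/D)^D2^{-\epsilon n/2}$. This is at most $\delta$ once $n\ge C(D\log(k/\epsilon)+\log(1/\delta))/\epsilon$, for an absolute constant $C$. The smaller of the two sample sizes is the claimed upper bound.

\textbf{Step 2: The term $\log\min\{1/\epsilon,dq\}$.}
In all the lower bounds the target is $f^*\equiv1$, so every union of $k-1$ halfspaces is the error set of a member of $\mm_k$. We use a coupon-collector argument, as in \citet{auer2007}.

Apply Lemma~\ref{lem:choices} with $\kappa=k-1$ and $K=\lfloor\min\{1/(4\epsilon),K_*\}\rfloor\ge4$. Give each $z_{j,t}$ mass $\mu=4\epsilon/J$, and put the remaining mass on $z_0$. Suppose $n\le\ln K/(4\mu)$, and let $U_j$ be the number of unobserved points in block $j$. Then
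\[
\ee U_j=K(1-\mu)^n\ge Ke^{-2\mu n}\ge\sqrt K\ge2 .
\]
Since $(1-2\mu)^n\le(1-\mu)^{2n}$, we have $\ee U_j^2\le\ee U_j+(\ee U_j)^2$. By the Cauchy--Schwarz inequality, $\Pr(U_j>0)\ge(\ee U_j)^2/\ee U_j^2\ge2/3$.

The expected number of fully observed blocks is thus at most $J/3$. By Markov's inequality, with probability at least $1/2$, more than $J/3$ blocks contain an unobserved point. Selecting one such point from each of these blocks gives a consistent classifier with error greater than $\mu J/3>\epsilon$. Hence
\[
\nerm\ge\frac{J\ln K}{16\epsilon}\gtrsim\frac{dk\log\min\{1/\epsilon,dq\}}{\epsilon}.
\]

\textbf{Step 3: The term $\log\min\{k,dq\}$.}
For $k=2$ this term is dominated by the one in Step 2, so let $k\ge3$. Take $J+1=V(d,q,k-1)$ points shattered by unions of $k-1$ halfspaces. Give $J$ of them mass $\mu=4\epsilon/J$ each, and give the last one the remaining mass. If $n\le1/(3\mu)$, each of the $J$ points is observed with probability at most $1/3$. As before, more than $J/3$ of them are unobserved with probability at least $1/2$, and a consistent classifier errs on all of those. By Theorem~\ref{thm:vc},
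\[
\nerm\ge\frac{J}{12\epsilon}\gtrsim\frac{dk\log\min\{k,dq\}}{\epsilon}.
\]

\textbf{Step 4: The confidence term.}
Put mass $2\epsilon$ on the first standard basis vector and the rest on the origin. The basis vector is unobserved with probability $(1-2\epsilon)^n\ge e^{-4\epsilon n}$, so $\nerm\ge\ln(1/\delta)/(4\epsilon)$.

The three lower bounds prove the theorem, because
\[
\log\min\{k/\epsilon,dq\}\le\log\min\{k,dq\}+\log\min\{1/\epsilon,dq\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:net}]
The upper bound is Theorem~\ref{thm:erm} with $k=2$, $\delta=1/4$ and the empty halfspace as the target.

For the lower bound, we use the link between nets and unions noted by \citet{csikos2019}. Let $k=\lfloor1/(4\epsilon)\rfloor$, and let $P$ be uniform on a set $Z$ of $N=V(d,q,k)$ points shattered by unions of $k$ halfspaces. Suppose $E\subseteq Z$ and $|E|\le N/2$. Then $Z\setminus E$ is the trace of a union of $k$ halfspaces. One of them has mass at least $1/(2k)>\epsilon$ and misses $E$. Every $\epsilon$-net therefore has more than $N/2$ points, and Theorem~\ref{thm:vc} applies.
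\end{proof}

\subsection{Proof of Theorem~\ref{thm:noise}}\label{app:noise}

\begin{proof}
Let $\hat f$ minimize the empirical risk over $\hh$. For a class of VC dimension $v$ that contains $f^*$, and for $h\ge\sqrt{v/n}$, \citet{massart2006} prove
\[
\ee\,\mathcal E(\hat f)\lesssim\frac{v}{nh}\Big(1+\log\frac{nh^2}{v}\Big).
\]
Here $v=d+1$. For the upper bound it remains to show that $\ee\,\mathcal E(\hat f)\lesssim\Lambda/(nh)$.

\textbf{Step 1: Offset symmetrization.}
We follow \citet{liang2015} and \citet{zhivotovskiy2018}. Let $g_f(x,y)=\one\{f(x)\ne y\}-\one\{f^*(x)\ne y\}$, and write $P$ and $P_n$ for population and sample means. Assumption~\ref{ass:noise} gives $Pg_f\ge hPg_f^2$, and $P_ng_{\hat f}\le0$ by the choice of $\hat f$. With $\psi_f=3g_f-hg_f^2$,
\[
\mathcal E(\hat f)\le\max_{f\in\hh}\{Pg_f-3P_ng_f\}\le\max_{f\in\hh}\big\{(P-P_n)\psi_f-h(P+P_n)g_f^2\big\}.
\]
Take expectations, and use Jensen's inequality to replace $P$ by the mean over an independent second sample. Exchanging corresponding observations leaves the last term unchanged. Introducing independent uniform signs $\sigma_i$ and separating the two samples gives
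\begin{equation}\label{eq:offset}
\ee\,\mathcal E(\hat f)\le\frac2n\,\ee\max_{f\in\hh}\Big\{\sum_{i\in I_f}\sigma_ic_i-h|I_f|\Big\}.
\end{equation}
Here $I_f=\{i:f(X_i)\ne f^*(X_i)\}$. The coefficient $c_i$ equals $3-h$ if $Y_i=f^*(X_i)$ and $-3-h$ otherwise, so $|c_i|\le4$.

\textbf{Step 2: Chaining.}
Condition on the sample. For $m>0$, let
\[
Z_m=\max\Big\{\sum_{i\in I_f}\sigma_ic_i:\ f\in\hh,\ |I_f|\le m\Big\}.
\]
The index family contains the empty set, so $Z_m\ge0$. The process has sub-Gaussian increments in the metric $|I\triangle I'|^{1/2}$, and the family has diameter at most $\sqrt{2m}$. Let $\mathcal N(s)$ be its covering number at radius $s$, which equals one for $s\ge\sqrt m$. For $0<s\le\sqrt m$, Lemma~\ref{lem:entropy}, applied to the empirical measure with $\rho=m/n$ and $\tau=s^2/n$, gives $\ln\mathcal N(s)\lesssim d\log(dqm/s^2)$.

By the tail form of Dudley's inequality \citep[Theorem~8.1.6]{vershynin2018}, with probability at least $1-2e^{-u^2}$,
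\[
Z_m\lesssim\int_0^{\sqrt m}\sqrt{\ln\mathcal N(s)}\,ds+u\sqrt m\lesssim\sqrt m\,\big(\sqrt\Lambda+u\big).
\]
Integrating the tail gives $\ee_\sigma Z_m^4\lesssim(m\Lambda)^2$.

\textbf{Step 3: Peeling.}
Let $m_j=2^j\Lambda/h^2$. The maximum in \eqref{eq:offset} is at most $Z_{m_0}+\sum_{j\ge0}(Z_{m_{j+1}}-hm_j)_+$. For $z\ge0$ and $a>0$ we have $(z-a)_+\le z^4/a^3$. The expected maximum is therefore at most a constant times
\[
\sqrt{m_0\Lambda}+\sum_{j\ge0}\frac{\Lambda^2}{h^3m_j}=\frac{3\Lambda}{h}.
\]
Together with \eqref{eq:offset}, this proves the upper bound.

\textbf{Step 4: A hard family.}
Apply Lemma~\ref{lem:choices} with $\kappa=1$ and $K=\lfloor\min\{4\sqrt{nh^2/d},\,K_*\}\rfloor\ge4$. Let $f_\theta$ be the halfspace it provides for $\theta$. Give each $z_{j,t}$ mass
\[
\mu=\frac{\ln K}{16nh^2},
\]
and put the rest on $z_0$. This is possible because $JK\mu\le dK^2/(16nh^2)\le1$. Under $P_\theta$, the label equals $f_\theta(X)$ with conditional probability $(1+h)/2$. Each point $z_{j,t}$ at which a classifier differs from $f_\theta$ then adds $h\mu$ to its excess risk.

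\textbf{Step 5: Fano's inequality in each block.}
Let $\theta$ be uniform on $[K]^J$. Fix $j$ and condition on the other coordinates of $\theta$. Let $\theta^0$ be $\theta$ with its $j$-th coordinate replaced by $0$. The laws $P_\theta$ and $P_{\theta^0}$ differ only in the label distribution at $z_{j,\theta_j}$. Since $h\le1/2$,
\[
\mathrm{KL}\big(P_\theta^{\otimes n}\,\|\,P_{\theta^0}^{\otimes n}\big)=n\mu h\ln\frac{1+h}{1-h}\le4n\mu h^2=\frac{\ln K}{4}.
\]
The law $P_{\theta^0}$ does not depend on $\theta_j$, so this also bounds the mutual information between $\theta_j$ and the sample. By Fano's inequality, every estimator of $\theta_j$ errs with probability at least
\[
1-\frac{\frac14\ln K+\ln2}{\ln K}\ge\frac14 .
\]
A classifier that agrees with $f_\theta$ on all of block $j$ identifies $\theta_j$. Hence any estimator $\hat f$ differs from $f_\theta$ somewhere in block $j$ with probability at least $1/4$. Summing over the blocks,
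\[
\max_\theta\ee_\theta\,\mathcal E(\hat f)\ge\frac{Jh\mu}{4}=\frac{J\ln K}{64nh}\gtrsim\frac{d}{nh}\log\min\Big\{\frac{2nh^2}{d},\,dq\Big\}.\qedhere
\]
\end{proof}

\end{document}
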